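\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\title{Replica symmetry breaking in the short-range $p$-spin glass with many spins per site in three and higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean-field $p$-spin glass enters its glass phase through a random first-order transition, whose existence in finite dimensions is disputed.
We study the standard nearest-neighbor version of the model, with $M$ Ising spins per site and independent centered Gaussian couplings.
For every $p\ge3$ and every dimension $d\ge3$, we prove replica symmetry breaking in an interval of temperatures just below the mean-field transition temperature, provided that $M$ is sufficiently large.
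The number $M$ stays fixed in the thermodynamic limit.
With periodic boundary conditions, the overlap has long-range order and its distribution has separated peaks of positive weight at zero and at nonzero overlap.
The infinite system almost surely has uncountably many extremal Gibbs states.
The proof moves the couplings near a domain wall of the overlap to the Nishimori line, and uses the Gibbs-Bogoliubov inequality on that line to obtain a positive surface tension.
\end{abstract}
\maketitle

\section{Introduction}
The $p$-spin glass is the basic solvable model of the glass transition.
For $p\ge3$, its overlap distribution acquires a second peak at a critical inverse temperature $\beta_c$.
The peak appears at a nonzero overlap $q_c$, and its weight grows from zero~\cite{GM,Gardner}.
The random first-order theory of glasses asserts that this picture persists in finite dimensions~\cite{KTW,BB}.
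A standard test is the $M$-$p$ model, which has $M$ spins on each lattice site and $p$-spin interactions between neighboring sites~\cite{CPR}.
The outcome is controversial.
It has been argued that fluctuations destroy the transition~\cite{MD,YM} and that the mean-field scenario is fragile~\cite{CBTT}, whereas simulations of a Potts glass support it~\cite{TH}.

The closest rigorous results do not decide this question.
Franz and Toninelli obtained the mean-field free energy and local overlap in the Kac limit~\cite{FT}.
Aronow, Lopatto, Marinari, and Parisi obtained the local overlap law of the Edwards-Anderson model as $d\to\infty$~\cite{ALMP}.
Such local statements are compatible with a unique Gibbs state that has a long correlation length.
Franz, Parisi, and Ricci-Tersenghi proved global replica symmetry breaking for one-dimensional models with power-law interactions~\cite{FPR}, and their proof uses couplings at every length scale.

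Our starting point is the Gibbs-Bogoliubov (GB) inequality on the Nishimori line, due to Okuyama and Ohzeki~\cite{OO}.
It holds on every lattice and is sharp for the mean-field $p$-spin model.
Its authors singled out couplings of mean zero as the case of greatest interest.
Can an inequality on the Nishimori line establish a glass phase in that case?

We show that it can, for the $M$-$p$ model with any $p\ge3$, any $d\ge3$, large fixed $M$, and $\beta$ slightly above $\beta_c$.
Theorem~\ref{th:main} states that the local overlaps at arbitrarily distant sites select the same mean-field value.
Theorem~\ref{th:rsb} states that the zero value and the nonzero value both have positive weight.
Theorem~\ref{th:states} states that there are uncountably many extremal Gibbs states.

The proof is a Peierls argument for the overlap.
Its difficulty is that no symmetry relates the phases of low and high overlap, while any approximation of their free energies makes an error proportional to the volume.
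We therefore use mean-field estimates only near the domain wall, where the couplings can be placed on the Nishimori line at a small cost.
The GB inequality compares the high-overlap side with a system whose spins are gradually pinned.
An entropy inequality then cancels the volume terms exactly in the mean, and their fluctuations are smaller than the surface term when $d\ge3$.

Several ingredients are borrowed.
Strong log-concavity of the couplings given a replica, and concavity of the pressure in the variances, appear in Refs.~\cite{CHI,FPR,ALMP}.
The passage to the Nishimori line~\cite{Nishimori} is a local form of quiet planting~\cite{KZ}.
The upper bound at fixed overlap applies Guerra's interpolation~\cite{Guerra} to the Franz-Parisi potential~\cite{FP}, as in Ref.~\cite{EK}.
Contours built on a mean-field functional follow the idea of Ref.~\cite{LMP}, and their coarse graining is that of Fisher, Fr\"ohlich, and Spencer~\cite{FFS} (see also Ref.~\cite{DZ}).

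Section II defines the model and proves the Peierls estimate.
Section III applies it to the overlap distribution and to the Gibbs states.
Section IV discusses what remains open.

\section{Definitions and results}
\subsection{model and main theorem}
Fix $d\ge3$ and $p\ge3$.
Let $T=(\mathbb Z/L\mathbb Z)^d$ with $L\ge3$, let $N=L^d$, and let $E$ be the set of nearest-neighbor bonds.
For $B\subset T$, we write $E[B]$ for the bonds with both endpoints in $B$, and $\partial B$ for those with exactly one.
Each site carries $M$ spins $S_i=\pm1$.
For a bond $e$, set
\begin{equation}
H_e(S)=\left[\frac{M}{d\binom{2M}{p}}\right]^{1/2}\sum_{A}J_{e,A}S_A,\qquad S_A=\prod_{i\in A}S_i ,
\end{equation}
where $A$ runs over the $p$-element subsets of the $2M$ spins at the endpoints of $e$, and the $J_{e,A}$ are independent standard Gaussian variables.
For $F\subset E$, let $H_F=\sum_{e\in F}H_e$ and $Z_F=\mathrm{Tr}\,e^{\beta H_F}$.
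The Gibbs measure is $\mu=e^{\beta H_E}/Z_E$, with thermal average $\langle\cdots\rangle$.
The symbols $\Pp$ and $\E$ refer to the joint law of the couplings and of replicas $S,S'$ drawn independently from $\mu$.

The local overlap is $R_v=M^{-1}\sum_{i\in v}S_iS'_i$.
Let $R_e$ be its average over the endpoints of $e$, and $R$ its average over $T$.
For fixed configurations, the covariance of $H_e(S)$ and $H_e(S')$ is $(M/d)\xi_M(R_e)$, where $\xi_M(r)=r^p+O(1/M)$ and $\xi_M(1)=1$.

With $Dz$ the standard Gaussian measure, define
\begin{align}
\psi(h)&=\int Dz\log\cosh(\sqrt h z+h)-\frac h2,& g(h)&=2\psi'(h)=\int Dz\tanh(\sqrt hz+h),\\
\theta(q)&=(p-1)q^p,& \Delta(r,q)&=r^p-pq^{p-1}r+\theta(q).
\end{align}
Note that $\Delta(r,q)\ge0$ for $r,q\ge0$.
The replica-symmetric potential on the Nishimori line is
\begin{equation}
\phi(q)=\psi(\lambda pq^{p-1})-\frac\lambda2\theta(q),\qquad 0\le q\le1 .
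\end{equation}
We define $\beta_c^2=\inf\{\lambda>0:\max\phi>0\}$.
This is the critical point of the mean-field $p$-spin glass~\cite{Chen}, although we do not use that fact.
Unless stated otherwise, $\lambda=\beta_c^2$.
By Lemma~\ref{lem:mf} below, $\phi$ then has exactly one positive zero $q_c$.
Let $\W=\{0,q_c\}$ for odd $p$, and $\W=\{-q_c,0,q_c\}$ for even $p$.

\begin{theorem}[long-range order of the overlap]\label{th:main}
Let $d,p\ge3$ and $0<\epsilon\le q_c/4$.
There are $\delta,c,M_*,L_*>0$ such that the following holds for $|\beta-\beta_c|\le\delta$, $M\ge M_*$, and $L\ge L_*$.
There is a function $\eta_*(S,S')$ with values in $\W$ such that, for every site $u$,
\begin{equation}
\Pp\left(|R_u-\eta_*|\ge\epsilon\right)\le e^{-cM}.
\end{equation}
\end{theorem}

The rest of this section proves the theorem.
We always assume $\beta\le2\beta_c$.
Constants $c,C>0$ do not depend on $M$ or $L$.
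The symbol $o(1)$ denotes a bound that tends to zero as $M\to\infty$, uniformly in all quantities except $d$ and $p$.
The symbol $\omega$ denotes a bound of the form $C|\beta^2-\lambda|+o(1)$ with $C=C(d,p)$.

We also need the potential when a fraction $\alpha$ of the spins is pinned,
\begin{equation}
\phi_\alpha(q)=(1-\alpha)\psi(\lambda pq^{p-1})+\frac\alpha2\lambda pq^{p-1}-\frac\lambda2\theta(q),\qquad \Phi(\alpha)=\max_{0\le q\le1}\phi_\alpha(q).
\end{equation}

\begin{lemma}[mean-field potential]\label{lem:mf}
We have $0<\beta_c<\infty$. Write $\hat g(q)=g(\lambda pq^{p-1})$.

(i) The function $\phi$ is nonpositive and vanishes only at $0$ and at one point $q_c\in(0,1)$, where $\hat g(q_c)=q_c$.
If $q\in\{0,q_c\}$, $a\in[0,1]$, and $|a-q|\le q_c/4$, then $\Delta(a,q)\le-C\phi(a)$.

(ii) The function $\alpha(q)=1-(1-q)/(1-\hat g(q))$ increases from $0$ to $1$ on $[q_c,1]$.
For $q$ in this interval, $\phi_{\alpha(q)}'(q)=0$ and $\phi_{\alpha(q)}(q)=\Phi(\alpha(q))$.
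\end{lemma}
\begin{proof}
We use the identities
\begin{align}
g'(h)&=\int Dz\cosh^{-4}(\sqrt hz+h)=e^{-h/2}\int Dz\cosh^{-3}(\sqrt hz),\label{gprime}\\
\phi_\alpha'(q)&=\tfrac12\lambda p(p-1)q^{p-2}\left[\alpha+(1-\alpha)\hat g(q)-q\right].\label{phiprime}
\end{align}
Thus $\psi$ is strictly convex, and $h/2-\log2\le\psi(h)\le h^2/4$.
These bounds give $0<\beta_c<\infty$.
They also give $\phi(q)\le-cq^p$ for small $q$, uniformly for $\lambda$ near $\beta_c^2$.
By continuity, at $\lambda=\beta_c^2$ we have $\phi\le0$, and there is a smallest positive zero $q_c$.
Since $\phi'(1)<0$, we have $q_c<1$ and $\hat g(q_c)=q_c$.

The function $t\mapsto\cosh^{-3}(e^t)$ and the density of $\log|z|$ are log-concave.
By Pr\'ekopa's theorem and Eq.~(\ref{gprime}), $e^tg'(e^t)$ is log-concave in $t$, and so is its primitive $g(e^t)$.
Hence $\log(\hat g(q)/q)$ is concave in $\log q$.
It vanishes at $q_c$, and it is positive at some smaller $q$ because $\phi$ must increase somewhere before $q_c$.
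Therefore its derivative is negative on $[q_c,1]$, which gives $\hat g'(q)<\hat g(q)/q\le1$ there.
It follows that $\phi''(q_c)<0$ and that $\phi<0$ on $(q_c,1]$.
Together with $\Delta(a,0)=a^p$ and $\Delta(a,q_c)\le C(a-q_c)^2$, this proves (i).

The same inequalities give $(1-q)\hat g'(q)<1-\hat g(q)$, so $\alpha(q)$ is increasing.
By Eq.~(\ref{phiprime}), $q$ maximizes $\phi_{\alpha(q)}$ on $[q_c,1]$.
On $[0,q_c]$ we have $\phi_\alpha\le\phi_\alpha(q_c)$, because $\phi\le\phi(q_c)$ and $h/2-\psi(h)$ is increasing.
\end{proof}

\subsection{a local Nishimori line}
We call $X$ \emph{$v$-concentrated} if $\E e^{t(X-\E X)}\le e^{vt^2/2}$ for all real $t$.
We use three known results.

\textit{Concentration}~\cite{Ledoux}.
If a probability measure has a log-concave density relative to the standard Gaussian measure, every $a$-Lipschitz function is $a^2$-concentrated.
Consequently, its mean changes by at most $a\sqrt{2I}$ on passing to a law at relative entropy $I$ from that measure.

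\textit{Concavity} (Ref.~\cite{CHI}; in this form, Lemma 1.1 of Ref.~\cite{FPR}).
For independent standard Gaussian $J_A$, the function $\E\log\mathrm{Tr}\exp(\sum_A\sqrt{x_A}J_AS_A)$ is jointly concave in $\{x_A\}$.
Its partial derivatives are $\frac12(1-\E\langle S_A\rangle^2)$.

\textit{Talagrand's positivity principle}~\cite{Panchenko}.
For each $a>0$ and each dimension, there is a mixture of centered Gaussian fields on the unit sphere, with variance at most a constant $C_a$ independent of the dimension, that has the following property.
If any probability measure on the sphere is reweighted by the exponential of this field, two samples have scalar product below $-a$ with averaged probability at most $a$.

Let $\rho=\E\langle\xi_M(R_e)\rangle$.
It is nonnegative, does not depend on $e$, and is nondecreasing in $\beta$ by concavity.
For $\Gamma\subset E$, let $\mu^\Gamma$ be the Gibbs measure with the bonds of $\Gamma$ removed, and set
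\begin{equation}
W_\Gamma=\log\frac{Z_E}{Z_{E\setminus\Gamma}}-\frac{\beta^2M|\Gamma|}{2d},\qquad d\Q_\Gamma=e^{W_\Gamma}d\Pp .
\end{equation}
Under $\Q_\Gamma$, the couplings outside $\Gamma$ are standard Gaussian and $S$ is drawn from $\mu^\Gamma$.
Given these, the couplings in $\Gamma$ are Gaussian with unit variance and mean $\beta\,\partial H_\Gamma(S)/\partial J$.
Thus the bonds of $\Gamma$ lie on the Nishimori line after the gauge transformation by $S$.

\begin{lemma}[local quiet planting]\label{lem:gauss}
(i) Under $\Pp$, every $a$-Lipschitz function of $\hat J=(J_{e,A}S_A)$ is $a^2$-concentrated.

(ii) For all $F,F'\subset E$, the variable $\log Z_F-\log Z_{F'}$ is $CM|F\triangle F'|$-concentrated.

(iii) For each $b>0$ there is $c>0$ such that, if $\beta^2\rho\le b$, then for all $\Gamma$ and all events $\mathcal E$,
\begin{equation}
\Pp(W_\Gamma<-bM|\Gamma|)\le e^{-cM|\Gamma|},\qquad
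\Pp(\mathcal E)\le e^{bM|\Gamma|}\Q_\Gamma(\mathcal E)+e^{-cM|\Gamma|}.
\end{equation}
\end{lemma}
\begin{proof}
By gauge invariance, the density of $\hat J$ relative to the standard Gaussian measure is proportional to $e^{\beta H_E(\mathbf 1)}/Z_E$.
It is log-concave, which proves (i).

For (ii), we may assume $F'\subset F$ by passing through $F\cap F'$.
Multiply the interactions in $F\setminus F'$ by $t$.
Then $\log Z_F-\log Z_{F'}=\beta\int_0^1dt\,\langle H_{F\setminus F'}\rangle_t$.
The proof of (i) applies to the system at each $t$.
It shows that $H_{F\setminus F'}$, evaluated at a sample of that system, is $M|F\setminus F'|/d$-concentrated.
Jensen's inequality preserves this bound under the thermal average and the integral over $t$.

The tangent inequality for the concave pressure gives $\E W_\Gamma\ge-\beta^2\rho M|\Gamma|/(2d)$.
With (ii), this proves the first bound in (iii), and the second follows from it.
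\end{proof}

\subsection{Gibbs-Bogoliubov inequality in an arbitrary environment}
Choose trial overlaps $q_e\in[0,1]$ for $e\in\Gamma$, and define the trial fields
\begin{equation}
h_v=\frac{\lambda p}{2d}\sum_{e\in\Gamma,\ e\ni v}q_e^{p-1}.
\end{equation}
For a nonzero finite measure $\pi$ on spin configurations and a fixed configuration $S$, set
\begin{align}
\F_1(\pi,S)&=\E_J\log\sum_\sigma\pi(\sigma)\exp\sum_{e\in\Gamma}\left[\beta H_e(\sigma)+\frac{\beta^2M}{d}\Big(\xi_M(R_e(\sigma,S))-\frac12\Big)\right],\\
\F_0(\pi,S)&=\E_z\log\sum_\sigma\pi(\sigma)\exp\sum_v\sum_{i\in v}\left[\sqrt{h_v}\,z_i\sigma_i+h_v\Big(\sigma_iS_i-\frac12\Big)\right],
\end{align}
where $J$ and $z$ are standard Gaussian.
The measure $\pi$ represents the rest of the lattice.

A \emph{profile} $r$ assigns an overlap $r_v$ to each endpoint of a bond of $\Gamma$.
Put $a_v=|r_v|$, and let $r_e$ and $a_e$ be the averages of $r_v$ and $a_v$ over the endpoints of $e$.
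Let $\pi_r$ be the restriction of $\pi$ to the configurations with $R_v(\sigma,S)=r_v$ at all these sites, and let $\pi(r)$ be its mass.
Let $\tilde S$ be obtained from $S$ by reversing the spins at the sites with $r_v<0$.

\begin{lemma}[variational bounds]\label{lem:gb}
The following hold for any $0<\lambda\le4\beta_c^2$.

(i) For every profile with $\pi(r)>0$,
\begin{equation}
\F_1(\pi_r,S)\le\F_0(\pi_r,\tilde S)+\frac{\lambda M}{d}\sum_{e\in\Gamma}\left[\Delta(a_e,q_e)-\frac{\theta(q_e)}2-a_e^p+r_e^p\right]+\omega M|\Gamma| .\label{upper}
\end{equation}

(ii) If $\pi$ is a probability measure and $S$ has law $\pi$, then with probability at least $1-e^{-t}$,
\begin{equation}
\F_1(\pi,S)\ge\F_0(\pi,S)-\frac{\lambda M}{2d}\sum_{e\in\Gamma}\theta(q_e)-\omega M|\Gamma|-t .\label{lower}
\end{equation}
\end{lemma}
\begin{proof}
Interpolate by using both exponents, with $\beta^2$ replaced by $s\beta^2$ and $h_v$ by $(1-s)h_v$.
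Integration by parts shows that, up to $\omega M|\Gamma|$, the derivative in $s$ is
\begin{equation}
\frac{\lambda M}{d}\sum_{e\in\Gamma}\E\left\langle\Delta(R_e(\sigma,S),q_e)-\frac12\Delta(R_e(\sigma,\sigma'),q_e)-\frac12\theta(q_e)\right\rangle_s .\label{deriv}
\end{equation}

For (i), first replace $S$ by $\tilde S$ in $\F_1$.
This produces the terms $r_e^p-a_e^p$, and $R_e(\sigma,\tilde S)=a_e$ on the support of $\pi_r$.
Add an independent field from the positivity principle on the $2M$ spins of each bond of $\Gamma$.
This changes each endpoint of the interpolation by at most $C_a|\Gamma|$.
Conditionally on all other variables, the principle gives $\E\langle\Delta(R_e(\sigma,\sigma'),q_e)\rangle_s\ge-Ca$.
Letting $a\to0$ slowly as $M\to\infty$ proves Eq.~(\ref{upper}).

For (ii), we first prove Eq.~(\ref{lower}) on average over $S$, with $t=0$.
This is the GB inequality of Ref.~\cite{OO} with a general prior.
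Up to explicit constants, the averages of $-\F_1$ and $-\F_0$ are the mutual informations between $S$ and Gaussian observations of $S$.
The interpolating Gibbs measure is a posterior law, so $R_e(\sigma,S)$ and $R_e(\sigma,\sigma')$ have the same distribution.
By Eq.~(\ref{deriv}), it remains to make negative overlaps negligible.

We use pinning~\cite{Montanari}.
Let $k=\lceil\sqrt M\rceil$.
On each bond of $\Gamma$ independently, choose a number uniformly in $\{0,\dots,k-1\}$ and reveal that many spins of $S$ at independent uniform positions.
Each mutual information changes by at most $k|\Gamma|\log2$.
By the chain rule, two further uniform spins of the bond have averaged conditional mutual information at most $(\log2)/k$, at every $s$.
Pinsker's inequality bounds their mean absolute covariance by $Ck^{-1/2}$.
Hence the averaged thermal variance of $R_e(\sigma,\sigma')$ is $o(1)$.
Its thermal mean is nonnegative, so $\E\langle\Delta\rangle_s\ge-o(1)$, as required.

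Finally, let $\Omega$ be the set of $S$ for which Eq.~(\ref{lower}) fails, and suppose $\pi(\Omega)>0$.
Apply the averaged inequality to $\pi(\cdot|\Omega)$.
Clearly $\F_1(\pi,S)\ge\F_1(\pi1_\Omega,S)$.
If $Y$ denotes the observations associated with $\F_0$, positivity of relative entropy gives
\begin{equation}
\E\left[\F_0(\pi,S)-\F_0(\pi1_\Omega,S)\,\middle|\,\Omega\right]=\E\left[-\log\pi(\Omega|Y)\,\middle|\,\Omega\right]\le-\log\pi(\Omega).
\end{equation}
Therefore $t\le-\log\pi(\Omega)$.
\end{proof}

Three consequences will be used repeatedly.
Under $\Q_\Gamma$, condition on $S$ and the couplings outside $\Gamma$.
For a profile $r$ and a set $U$ of spins, the following two variables are then $CM|\Gamma|$-concentrated:
\begin{align}
\log\mu(r)+W_\Gamma,&\quad\text{with mean }\F_1(\mu^\Gamma_r,S),\label{mean1}\\
-\log\mu(S|S_U),&\quad\text{with mean }\F_1(\pi,S)-\log\pi(S)-\frac{\beta^2M|\Gamma|}{2d},\quad\pi=\mu^\Gamma(\cdot|S_U).\label{mean2}
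\end{align}
Also, if the spins at $v$ are uniform and independent of the others under $\pi$, their contribution to $\F_0(\pi_r,\tilde S)$ is at most
\begin{equation}
M\left[\psi(h_v)-\tfrac12(a_v-g(h_v))^2\right].\label{site}
\end{equation}
To see this, bound the indicator of the constraint by $e^{yM(R_v(\sigma,\tilde S)-a_v)}$, use $(\log\cosh)''\le1$, and optimize over $y$.

We now estimate the homogeneous quantities.
Write $\Ent$ for Shannon entropy and $I$ for mutual information under $\Pp$.
Let $U_\alpha$ consist of the first $\lfloor\alpha M\rfloor$ spins at every site, and set
\begin{equation}
D=-\frac{\E W_E}{MN},\qquad\kappa=\frac{I(S;J)}{dN},\qquad s(\alpha)=\frac{\Ent(S|J,S_{U_\alpha})}{MN}.
\end{equation}
Thus $D$ is the difference between the annealed and quenched pressures per spin.
Since $S$ is uniform by gauge invariance, $Ms(0)=M\log2-d\kappa$.

\begin{lemma}[homogeneous estimates]\label{lem:hom}
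Uniformly in $L$ and $\alpha\in[0,1]$,
\begin{gather}
\beta\rho\le\sqrt{2D}\le\max(\beta-\beta_c,0)+o(1),\qquad \kappa\ge M\Big(\frac{\lambda}{2d}-\omega\Big),\\
s(\alpha)\le(1-\alpha)\log2-\frac\lambda2+\Phi(\alpha)+\omega .\label{salpha}
\end{gather}
\end{lemma}
\begin{proof}
Take $\Gamma=E$, $q_e=a_e$, and $\pi$ uniform given $S_{U_\alpha}$.
A pinned spin contributes at most $h_v/2$ to $\F_0$.
Equation (\ref{upper}) and convexity of $\psi$ give
\begin{equation}
\F_1(\pi_r,S)\le\frac Md\sum_e\phi_\alpha(a_e)+\omega MN .\label{hom}
\end{equation}
There are at most $(M+1)^N$ profiles.
By Gaussian concentration, summing over them adds only $o(1)MN$, so $\F_1(\pi,S)\le(\Phi(\alpha)+\omega)MN$.

For $\alpha=0$ and $\beta=\beta_c$, this says that $0\le\E_{\Q_E}W_E\le o(1)MN$.
This mean is the relative entropy of $\Q_E$ with respect to $\Pp$, and $W_E$ is $\beta\sqrt{MN}$-Lipschitz in $J$.
Hence $D(\beta_c)=o(1)$.
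On the real line, $D\ge0$, $D'=\beta\rho$, and $D''\le1$ by convexity of the pressure in $\beta$.
These facts imply $(D')^2\le2D$.
Thus $\sqrt{2D}$ is $1$-Lipschitz and nondecreasing for $\beta\ge0$, which proves the first estimate.
The second follows from the identity $d\kappa=M(\beta^2/2+D-\beta^2\rho)$.

Under $\Q_E$, Eq.~(\ref{salpha}) follows from Eq.~(\ref{mean2}), and $\hat J$ is a shifted standard Gaussian vector.
The relative entropy of $\Pp$ with respect to $\Q_E$ is $DMN$, and $-\log\mu(S|S_{U_\alpha})$ is $2\beta\sqrt{MN}$-Lipschitz in $\hat J$.
Its mean therefore changes by at most $\omega MN$ on passing to $\Pp$.
\end{proof}

\subsection{cancellation of the volume terms}
Let $\mu_B$ be the Gibbs measure on the spins of $B\subset T$ with bonds $E[B]$.
Fix a site $u$ and numbers $0=\alpha_0<\dots<\alpha_m=1$.
A \emph{pinning} outside $B$ assigns to each site $v\notin B$ one of these numbers, denoted by $\alpha_v$.
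Let $U$ consist of the first $\lfloor\alpha_vM\rfloor$ spins at each $v\notin B$.
We call $B$ with its pinning \emph{$n$-admissible} if some nearest-neighbor walk of $n$ steps from $u$ visits all endpoints of $\partial B$ and all $v\notin B$ with $\alpha_v<1$.

\begin{lemma}[uniform surface bound]\label{lem:chain}
Let $d\ge3$.
For every $m$ and $b>0$ there is $c>0$ such that the following holds for all large $M$, all $L$, and all $n\ge1$.
With probability at least $1-e^{-cMn^{1/8}}$, every $n$-admissible choice satisfies
\begin{equation}
-\log\mu(S|S_U)+\log\mu_B(S_B)\le M\sum_{v\notin B}s(\alpha_v)-\frac\kappa2|\partial B|+bMn .\label{chain}
\end{equation}
\end{lemma}
Since $s(1)=0$, the right-hand side contains no volume term.
\begin{proof}
Constants in this proof may depend on $m$.
There are at most $e^{Cn}$ admissible choices.

\textit{Step 1: an additive bound.}
Halving each coordinate interval repeatedly gives nested partitions of $T$ at levels $j=0,\dots,j_*=\lceil\log_2L\rceil$.
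The boxes of level $j$ have sides between $2^{j-1}$ and $2^j$.
Order the sites so that every box is an interval.
Let the group $(v,k)$ consist of the spins at $v$ with numbers in $(\lfloor\alpha_{k-1}M\rfloor,\lfloor\alpha_kM\rfloor]$.
Order the groups first by $k$ and then by $v$, and set
\begin{equation}
\iota_{v,k}=-\log\mu(S_{v,k}\,|\,\text{spins of all earlier groups}),\qquad
\Xi=\sum_{(v,k)\not\subset U}\iota_{v,k}+\log\mu_B(S_B).
\end{equation}
We make this construction for every translate of the partitions and the order.
A bar denotes the average over the $N$ translates.

Summing over the unpinned groups in reverse order gives
\begin{equation}
\E\exp\Big[-\log\mu(S|S_U)-\sum_{(v,k)\not\subset U}\iota_{v,k}\Big]=1 .
\end{equation}
By Jensen's inequality and a union bound, the left-hand side of Eq.~(\ref{chain}) is at most $\overline\Xi+bMn/3$ for all admissible choices, except with probability $e^{-cMn}$.

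\textit{Step 2: the mean.}
The couplings on different bonds are independent, so $I(S;J_e|J_F)=I(J_e;S,J_F)$ increases with $F\not\ni e$.
Apply the chain rule in a uniformly random order of $E$.
By symmetry each bond contributes $\kappa$ on average to $I(S;J)$, and therefore $I(S;J_F)\le\kappa|F|$ for every $F$.
Positivity of relative entropy now gives
\begin{equation}
\E\log\mu_B(S_B)\le-\Ent(S_B|J_{E[B]})\le-M|B|\log2+\kappa|E[B]|=-Ms(0)|B|-\frac\kappa2|\partial B| .
\end{equation}
Translation invariance gives $\E\overline{\iota}_{v,k}=M[s(\alpha_{k-1})-s(\alpha_k)]$.
Hence
\begin{equation}
\E\overline\Xi\le M\sum_{v\notin B}s(\alpha_v)-\frac\kappa2|\partial B| .
\end{equation}
It remains to bound $\overline\Xi-\E\overline\Xi$ by $2bMn/3$, uniformly in the admissible choice.

\textit{Step 3: coarse graining.}
Fix a translate.
Let $B_j$ be the union of the boxes of level $j$ in which $B$ has a strict majority.
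Put $\Xi_0=\Xi$ and, for $j\ge1$,
\begin{equation}
\Xi_j=\sum_{v\in B_j}\sum_k\iota_{v,k}+\log\mu_{B_j}(S_{B_j}).
\end{equation}
The set $B_{j_*}$ is empty or equal to $T$, and in both cases $\Xi_{j_*}=0$.

Write $l=2^j$.
If a box of level $j$ lies in $B_j\triangle B_{j+1}$, then both $B$ and its complement occupy at least a fixed fraction of its parent.
By the isoperimetric inequality in a box, the parent contains at least $cl^{d-1}$ bonds of $\partial B$.
Thus
\begin{equation}
\Xi_j-\Xi_{j+1}=\sum_{Q,k}\tau_{Q,k}\,\iota_{Q,k}+\log\mu_{B_j}(S_{B_j})-\log\mu_{B_{j+1}}(S_{B_{j+1}}),\label{incr}
\end{equation}
where $\iota_{Q,k}=\sum_{v\in Q}\iota_{v,k}$, $\tau_{Q,k}\in\{0,\pm1\}$, and at most $n_j=\lfloor Cnl^{1-d}\rfloor$ boxes $Q$ of level $j$ occur.
At $j=0$ these include the partially pinned sites.
Only levels with $l^{d-1}\le Cn$ contribute.

To count the possibilities, choose a point of the walk in each parent that occurs and list these points in the order of the walk.
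The successive displacements have total length at most $n$, so there are at most $2^{dn_j}\binom{n+dn_j}{dn_j}$ lists.
The pair $(B_j,B_{j+1})$ is determined by $B_{j_*}$ and the changes at levels $j$ and higher.
Summing the logarithms over these levels, we find that Eq.~(\ref{incr}) takes at most
\begin{equation}
\exp\left[C(j+1)nl^{1-d}\right]\label{count}
\end{equation}
different forms as the admissible choice varies.

\textit{Step 4: local bounds on the entropy terms.}
Fix a large integer $j_0$.
For a box $Q$ of level $j$, let $V$ be its ancestor at level $\min(j_*,j+j_0+\lfloor j/(4d)\rfloor)$.
Let $V'$ be the set of sites of $V$ that have a neighbor outside $V$.
Let $P$ be the set of spins preceding the groups $(v,k)$, $v\in Q$.
With $\tilde\mu_V=\E[\mu|J_{E[V]}]$, define
\begin{equation}
\iota^+_{Q,k}=-\log\tilde\mu_V(S_{Q,k}|S_{P\cap V}),\qquad
\iota^-_{Q,k}=-\log\mu(S_{Q,k}|S_P,S_{V'}).
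\end{equation}
By gauge covariance and the Markov property, both are functions of $\hat J$ on $E[V]$ only.
Their gradients in the couplings of one bond have norm at most $C\sqrt M$.
Indeed, this holds for the logarithm of the Gibbs probability of any nonempty event, and it is preserved when that probability is averaged over other couplings.

The means are conditional entropies, so $\E\iota^-_{Q,k}\le\E\iota_{Q,k}\le\E\iota^+_{Q,k}$.
The chain rule gives
\begin{equation}
\sum_{Q\subset V}\E\left[\iota^+_{Q,k}-\iota^-_{Q,k}\right]
=I\left(S_{V,k};S_{V'}\,\middle|\,S_{V,1},\dots,S_{V,k-1},J_{E[V]}\right)\le M|V'|\log2 .\label{bias}
\end{equation}
Moreover, for fixed $k$ and any family of boxes of level $j$,
\begin{equation}
\E\exp\sum_Q(\iota_{Q,k}-\iota^+_{Q,k})\le1,\qquad
\E\exp\sum_Q(\iota^-_{Q,k}-\iota_{Q,k})\le1 .\label{sandwich}
\end{equation}
To prove these, fix $J$ and remove the last box $Q$ of the family repeatedly.
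For the first bound, condition on $S_P$.
For the second, condition on $S_P$, on $S_{V'}$, and on all spins outside $V$.
In each case the factors of the other boxes are then fixed.
The last factor has the conditional law of $S_{Q,k}$ in its denominator and a probability distribution in its numerator, so its conditional mean is at most one.

\textit{Step 5: summation over the levels.}
In Eq.~(\ref{incr}), compare $\iota$ with $\iota^+$ where $\tau=1$ and with $\iota^-$ where $\tau=-1$.
The centered increment is at most $Y_j+b_j$, where
\begin{equation}
b_j=\sum_{\tau_{Q,k}\ne0}\E\left[\iota^+_{Q,k}-\iota^-_{Q,k}\right].
\end{equation}
Here $Y_j$ consists of $2m$ sums of the type in Eq.~(\ref{sandwich}), the centered sum of the terms $\tau\iota^\pm$, and the centered difference of the two logarithms in Eq.~(\ref{incr}).

By Eq.~(\ref{bias}), the sum of $\E[\iota^+-\iota^-]$ over all boxes of level $j$ and all $k$ is at most $CMN2^{-j_0}l^{-1-1/(4d)}$; it is zero if $V=T$.
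For each box that occurs in $b_j$, the parent contains at least $cl^{d-1}$ sites of the walk.
Under a random translation, each of these sites has a uniform position relative to the partitions.
Consequently
\begin{equation}
\overline b_j\le Cl^{1-d}\,n\,\frac{l^d}{N}\,MN2^{-j_0}l^{-1-1/(4d)}=CMn2^{-j_0}l^{-1/(4d)}.
\end{equation}
We fix $j_0$ so that $\sum_j\overline b_j\le bMn/3$.
From now on, constants may depend on $j_0$.

Each ancestor has at most $Cl^{d+1/4}$ bonds and contains at most $Cl^{1/4}$ boxes of level $j$.
Different ancestors have disjoint sets $E[V]$.
The squared Lipschitz constant of $\sum\tau\iota^\pm$ is therefore at most $CMl^{d+1/2}n_j\le CMnl^{3/2}$.
By Lemma~\ref{lem:gauss}(i) and (ii), the difference of the two logarithms is $CMnl$-concentrated, since $|B_j\triangle B_{j+1}|\le Cnl$.
H\"older's inequality, Lemma~\ref{lem:gauss}(i), and Eqs.~(\ref{count}) and (\ref{sandwich}) now give, for $0<t\le c$,
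\begin{equation}
\E\exp(t\max Y_j)\le\exp\left[C(j+1)nl^{1-d}+Ct^2Mnl^{3/2}\right],
\end{equation}
where the maximum is over admissible choices.
By Jensen's inequality, the same bound holds for $\overline{\max Y_j}$.

Choose $b'>0$ with $b'\sum_j2^{-j/8}\le b/3$, and take $t=t_0l^{-13/8}$ with a small constant $t_0$.
Because $d\ge3$, we have $(j+1)l^{1-d}\le Cl^{-7/4}$.
For large $M$, Markov's inequality gives
\begin{equation}
\Pp\left(\overline{\max Y_j}>b'Mnl^{-1/8}\right)\le\exp\left(-cMnl^{-7/4}\right).
\end{equation}
There are at most $C\log(2n)$ contributing levels.
They satisfy $l^2\le Cn$, so $nl^{-7/4}\ge cn^{1/8}$.
A union bound finishes the proof.
\end{proof}

\subsection{Peierls estimate}
For the study of Gibbs states, we allow the second replica to see different couplings far away.
Let $\Lambda$ be either $T$ or a box with sides at most $L/4$.
Let $J'$ equal $J$ on $E[\Lambda]$ and be an independent copy elsewhere.
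Primes denote quantities built from $J'$, and $S'$ is now drawn from $\mu'$.
The case $\Lambda=T$ is the original one.

Fix $0<\epsilon\le q_c/4$, and let $K$ be a large integer.
Distances are measured in the maximum norm, and $L$ is large compared with $K$.
The \emph{label} $\ell_v$ is the point of $\W$ nearest to $R_v$ if $v\in\Lambda$, with any fixed rule for ties, and is $0$ otherwise.
A bond $\{x,y\}$ is \emph{good} if $\ell_x=\ell_y$ and both $R_x$ and $R_y$ are at distance less than $\epsilon$ from this label.
All other bonds are \emph{bad}.
Two bad bonds are linked if they have endpoints at distance at most $2K+1$.
This divides the bad bonds into components.
A component is \emph{small} if it lies in a box with sides at most $L/4$, and the smallest such box is called its box.

Let $\gamma_u$ be the union of the components that are not small and of those whose box contains $u$.

\begin{lemma}[Peierls estimate]\label{lem:peierls}
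There are $K,\delta,c,M_*,L_*$, depending only on $d,p,\epsilon$, such that for $|\beta-\beta_c|\le\delta$, $M\ge M_*$, $L\ge L_*$, all $\Lambda$ as above, and all $n\ge1$,
\begin{equation}
\Pp(|\gamma_u|\ge n)\le e^{-cMn^{1/8}} .
\end{equation}
\end{lemma}
\begin{proof}
We write $C_K$ for constants that may depend on $K$.
For a set $\gamma$ of bonds, let $G_j(\gamma)$ be the set of sites within distance $j$ of its endpoints.

\textit{Step 1: contours.}
Let $\varphi$ be a function on $T$ that is constant across good bonds, and let $\gamma$ be a small component.
Keep the increments of $\varphi$ on $\gamma$ and set all other increments to zero.
The result sums to zero around every plaquette, because a plaquette contains bad bonds of at most one component.
It is also supported in the box of $\gamma$.
Hence it is the gradient of a function $\varphi_\gamma$ that vanishes outside this box.

Define $\eta=\ell-\sum_\gamma\ell_\gamma$, where the sum is over the components not contained in $\gamma_u$.
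The increments of $\eta$ are supported on $\gamma_u$, and $\eta_u=\ell_u$.
Let $\gamma'$ be a component of $\gamma_u$ and let $\gamma$ occur in the sum.
The set $G_{2K+1}(\gamma')$ is connected and contains no endpoint of $\gamma$.
It is not contained in the box of $\gamma$, for otherwise that box would contain $u$.
Thus $\ell_\gamma$ vanishes on it, and
\begin{equation}
\eta=\ell\quad\text{on }G_{2K+1}(\gamma_u).\label{eta}
\end{equation}
Similarly, $\eta=0$ outside $\Lambda$, because $T\setminus\Lambda$ is empty or is a connected set on which $\ell=0$ and which lies in no small box.
It follows from Eq.~(\ref{eta}) that $\eta$ takes values in $\W$.

Each component $\gamma'$ of $\gamma_u$ is within distance $C_K|\gamma'|$ of $u$.
If $|\gamma_u|=n$, a walk of at most $C_Kn$ steps from $u$ therefore visits all of $G_{2K+1}(\gamma_u)$.
In particular, the pair $(\gamma_u,\eta)$ has at most $e^{C_Kn}$ possible values.

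Fix one such value $(\gamma,\eta)$ and an integer $j\in[K+1,2K]$.
Set
\begin{equation}
G=G_j(\gamma),\qquad\Gamma=E[G]\cup\partial G,\qquad B=\{\eta\ne0\}\setminus G,\qquad O=\{\eta=0\}\setminus G .
\end{equation}
Then $n\le|\Gamma|\le C_Kn$ and $B\subset\Lambda$.
The set $\partial G$ is the disjoint union of $\partial B$ and $\partial O$.
The measure $\mu^\Gamma$ is the product of $\mu_B$, $\mu_O$, and the uniform measure on the spins of $G$.

Let $b>0$ be a small constant, to be chosen after $K$.
We say that an event is \emph{typical} if it fails with $\Pp$-probability at most $e^{-cMn}$ for small $\delta$ and large $M$.
By Lemmas~\ref{lem:gauss}(iii) and \ref{lem:hom}, it suffices that it fail with $\Q_\Gamma$-probability at most $e^{-c'M|\Gamma|}$ for some fixed $c'>0$.

\textit{Step 2: the high-overlap side.}
Let $X=\F_0(\mu_B,S)$, computed on the spins of $B$ with the fields produced by $q_e=q_c$ for $e\in\partial B$.
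We claim that
\begin{equation}
X\le\frac{\lambda M}{4d}\theta(q_c)|\partial B|+\Big[\frac CK+C_K(b+\omega)\Big]Mn\label{key}
\end{equation}
on the intersection of a typical event with the event of Lemma~\ref{lem:chain}.

Let $f_v$ be the average of $1_{\{\eta=0\}}$ over the cube of radius $K$ centered at $v$.
Its increments are at most $1/K$, and their absolute values sum to at most $n$.
Hence
\begin{equation}
\sum_{\{x,y\}\in E}(f_x-f_y)^2\le n/K .\label{grad}
\end{equation}
Put $\bar q_v=q_c+(1-q_c)f_v$, and pin the fraction $\alpha_v=\alpha(\bar q_v)$ of the spins at $v$.
The numbers $\alpha_v$ lie in a fixed set of size $(2K+1)^d+1$.
They equal $0$ on $B$ and $1$ on $O$, so the pinning is $C_Kn$-admissible.

Apply Eq.~(\ref{lower}) to $\pi=\mu^\Gamma(\cdot|S_U)$, with $q_e=(\bar q_x+\bar q_y)/2$ for $e=\{x,y\}$ and $t=bM|\Gamma|$.
Here $q_e=q_c$ on $\partial B$ and $q_e=1$ on $\partial O$.
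Insert the result in Eq.~(\ref{mean2}), and assign half of each bond term $-\lambda M(\theta(q_e)+1)/(2d)$ to each endpoint.
On $O$, these halves cancel the contributions $Mh_v/2$ of the pinned spins.
Up to errors included in $\omega$, a site $v\in G$ contributes $M$ times
\begin{equation}
(1-\alpha_v)\log2-\frac\lambda2+\Big[(1-\alpha_v)\psi(h_v)+\frac{\alpha_vh_v}2-\frac\lambda{4d}\sum_{e\ni v}\theta(q_e)\Big].
\end{equation}
Regard the bracket as a function of $(q_e)_{e\ni v}$.
Its second derivatives are bounded.
By Lemma~\ref{lem:mf}(ii), it has value $\Phi(\alpha_v)$ and gradient zero at $q_e\equiv\bar q_v$.
Taylor's theorem and Eqs.~(\ref{salpha}) and (\ref{grad}) show that, typically,
\begin{align}
-\log\mu(S|S_U)+\log\mu_B(S_B)\ge{}&X+M\sum_{v\in G}s(\alpha_v)-\frac{\lambda M}{4d}(\theta(q_c)+1)|\partial B|\nonumber\\
&-\Big[\frac CK+C_K(b+\omega)\Big]Mn .
\end{align}
Comparison with Eq.~(\ref{chain}), together with $\kappa\ge M(\lambda/(2d)-\omega)$, proves Eq.~(\ref{key}).

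\textit{Step 3: the weight of a profile.}
Let $r$ be a profile compatible with $(\gamma_u,\eta)=(\gamma,\eta)$.
Now choose $q_e=a_e$ on $E[G]$, $q_e=q_c$ on $\partial B$, and $q_e=0$ on $\partial O$.
Define the cost of $v\in G$ by
\begin{equation}
\C_v=\frac\lambda{4d}\sum_{e\ni v}\theta(q_e)-\psi(h_v)+\frac12(a_v-g(h_v))^2+\frac\lambda{2d}\sum_{e\ni v}\left(a_e^p-r_e^p1_{e\in E[\Lambda]}\right).\label{cost}
\end{equation}
Apply Eqs.~(\ref{mean1}) and (\ref{upper}) to $\mu'$, conditioning also on $J'$ outside $\Gamma$.
The couplings $J'$ outside $E[\Lambda]$ remain centered under $\Q_\Gamma$, which removes their terms $r_e^p$.

In $\F_0$, the region $O$ contributes at most zero, and each site of $G$ is bounded by Eq.~(\ref{site}).
The region $B$ contributes at most $X$.
Indeed, $\mu'_B=\mu_B$, and a negative label occurs only for even $p$ and on whole connected components of $B$, whose reversal preserves $\mu_B$.
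There are at most $(M+1)^{C_Kn}$ profiles, and $W'_\Gamma\ge-bM|\Gamma|$ is typical.
Using Eq.~(\ref{key}), we obtain simultaneously for all compatible profiles
\begin{equation}
\frac1M\log\mu'(r)\le-\sum_{v\in G}\C_v+\frac\lambda d\sum_{e\in\partial G}\Delta(a_e,q_e)+\Big[\frac CK+C_K(b+\omega)\Big]n .\label{weight}
\end{equation}
The first term of Eq.~(\ref{key}) has canceled the halves of the bond terms assigned to $B$.

\textit{Step 4: positivity of the surface tension.}
Convexity of $\psi$ gives
\begin{equation}
\C_v\ge-\frac1{2d}\sum_{e\ni v}\phi(q_e)+\frac12(a_v-g(h_v))^2\ge0 .\label{costlow}
\end{equation}
Consider a bond $e=\{x,y\}$ such that $q_{e'}=a_{e'}$ for all bonds $e'$ at its endpoints, and suppose that $\C_x+\C_y=0$.
Strict convexity of $\psi$ forces all these $a_{e'}$ to be equal.
By Lemma~\ref{lem:mf}(i), their common value is $0$ or $q_c$, and it also equals $a_x$ and $a_y$.
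If it is $q_c$, the last term of Eq.~(\ref{cost}) forces $e\in E[\Lambda]$ and $r_x=r_y\in\W$.
In either case the bond is good.
The local profiles for which $e$ is bad form a compact set, so $\C_x+\C_y\ge c(\epsilon)>0$ for every bond of $\gamma$.
Combining this with Eq.~(\ref{costlow}), we get a constant $c_1>0$, independent of $K$, such that
\begin{equation}
\sum_{v\in G}\C_v\ge c_1A_j,\qquad A_j=n-\sum_{e\in E[G_j(\gamma)]}\phi(a_e).
\end{equation}

The bonds of $\partial G$ are good, with labels given by $\eta$.
Lemma~\ref{lem:mf}(i) therefore bounds the second sum in Eq.~(\ref{weight}) by $C(A_{j+1}-A_j)$.
We have $n\le A_j\le CK^dn$ for $j\le2K+1$.
For every compatible profile on $G_{2K+1}(\gamma)$, there is thus some $j\in[K+1,2K]$ with
\begin{equation}
A_{j+1}-A_j\le C\frac{\log K}{K}A_j .
\end{equation}
We use Eq.~(\ref{weight}) with this $j$.
Choose first $K$ large, then $b$ small, and finally $\delta$ small and $M$ large.
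This gives $\mu'(r)\le e^{-c_1Mn/2}$.

We now sum over the profiles, the values of $j$, and the $e^{C_Kn}$ contours, and add the probabilities of the exceptional events.
Lemma~\ref{lem:chain} is used only once for each $n$.
For large $M$ this gives $\Pp(|\gamma_u|=n)\le e^{-cMn^{1/8}}$.
Summation over $n$ proves the lemma, with a smaller $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\Lambda=T$.
Suppose that $\gamma_u=\gamma_v=\emptyset$, and let $\varphi$ be the indicator of the set of sites joined to $u$ by good bonds.
All components are small, so $\varphi-\sum_\gamma\varphi_\gamma$ is constant.
Neither $u$ nor $v$ lies in the box of a component, and therefore $\varphi(v)=\varphi(u)=1$.
Hence all sites $u$ with $\gamma_u=\emptyset$ are joined by good bonds and have the same label.
Call this label $\eta_*$, and put $\eta_*=0$ if there is no such site.
If $\gamma_u=\emptyset$, then $|R_u-\eta_*|<\epsilon$.
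The theorem follows from Lemma~\ref{lem:peierls} with $n=1$.
\end{proof}

\begin{remark*}
The condition $d\ge3$ is needed in Step 5 of Lemma~\ref{lem:chain}.
It expresses the Imry-Ma comparison between a surface term of order $l^{d-1}$ and a fluctuation of order $l^{d/2}$.
\end{remark*}

\section{Applications}
Theorem~\ref{th:main} would also hold if the overlap were always close to zero.
We now show that this is the case above the mean-field transition temperature, but not just below it.

\subsection{overlap distribution}
Let $Q=(dN)^{-1}\sum_e\xi_M(R_e)$ be the link overlap.
For even $p$, it is unchanged when one replica is reversed.

\begin{theorem}[replica symmetry breaking]\label{th:rsb}
Let $d,p\ge3$.

(i) For $0<\beta<\beta_c$ and $\epsilon>0$, there is $c>0$ such that $\Pp(|R|\ge\epsilon)\le e^{-cMN}$ for all sufficiently large $M$ and all $L$.

(ii) There are $\delta_0,c,C>0$, depending only on $d$ and $p$, with the following property.
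Let $\beta_c<\beta_1<\beta_c+\delta_0$, and let $M$ be sufficiently large depending on $\beta_1$.
Then for all $\beta\in[\beta_1,\beta_c+\delta_0]$ and all sufficiently large $L$,
\begin{gather}
c(\beta-\beta_c)\le\Pp\left(|R|>\frac{q_c}2\right)\le C(\beta-\beta_c)\le\frac12,\label{peaks}\\
\E\left[\langle Q^2\rangle-\langle Q\rangle^2\right]\ge c(\beta-\beta_c).\label{thermal}
\end{gather}
\end{theorem}
\begin{proof}
For (i), use Eq.~(\ref{hom}) with $\alpha=0$ and $\lambda=\beta^2$.
Strict convexity of $\psi$ shows that $\phi(q)<0$ for all $q>0$ at this value of $\lambda$.
A profile with $|R|\ge\epsilon$ has $a_e\ge\epsilon/2$ on at least a fraction $\epsilon/2$ of the bonds.
For large $M$, the mean in Eq.~(\ref{mean1}) is then at most $-cMN$.
Concentration, a union bound over the profiles, and Lemma~\ref{lem:gauss}(iii) prove (i), since $\rho=o(1)$.

For (ii), return to $\lambda=\beta_c^2$ and write $t=\beta-\beta_c$.
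The GB inequality~\cite{OO} states that two Ising models on the Nishimori line, with parameters $x_A$ and $x^0_A$, satisfy
\begin{equation}
\E\log Z_1\ge\E\log Z_0+\frac12\sum_A(x_A-x^0_A)\left(1+\E\langle S_A\rangle_0\right).
\end{equation}
Apply it to the model $\Q_E$, with independent trial fields of parameter $\lambda pq_c^{p-1}$.
Since $\phi(q_c)=0$, it gives $\E_{\Q_E}W_E\ge\frac12(\beta^2-\lambda)q_c^pMN$.
On the other hand, $\E W_E\le0$.
As in Lemma~\ref{lem:hom}, the two means differ by at most $\beta\sqrt{2D}\,MN$.
Hence $D\ge ct^2$.
Monotonicity of $\rho$ gives $D\le D(\beta_c)+\beta t\rho$.
With Lemma~\ref{lem:hom}, we conclude that, for large $M$,
\begin{equation}
ct\le\rho\le Ct .\label{rho}
\end{equation}

Next we show that small overlaps cannot account for $\rho$.
Take $G=\Lambda=T$ in Eq.~(\ref{cost}), and set
\begin{equation}
\Psi=\max_r\Big[\log\mu(r)+W_E+M\sum_v\C_v(r)\Big].
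\end{equation}
Equations (\ref{upper}), (\ref{mean1}), and (\ref{site}) give $\E_{\Q_E}\Psi\le\omega MN$.
Since $\Psi$ is $\beta\sqrt{MN}$-Lipschitz in $\hat J$, we also have $\E\Psi\le\omega MN$.
Evaluate the bracket at the actual profile of $(S,S')$, whose conditional entropy is at most $N\log(M+1)$.
We obtain $\E\,\C_v\le\omega\le Ct+o(1)$.

If $a_e\le q_c/4$ for all $e\ni v$, then $g(h_v)^2\le h_v^2\le C\sum_{e\ni v}a_e^p$.
In this case Eq.~(\ref{costlow}) and Lemma~\ref{lem:mf}(i) give $a_v^2\le C\C_v$.
Since $p\ge3$, Theorem~\ref{th:main} implies
\begin{equation}
\E\left[|R_e|^p1_{\{\eta_*=0\}}\right]\le C\epsilon t+o(1),
\end{equation}
with $C$ independent of $\epsilon$; the term $o(1)$ may now depend on $\epsilon$.
On $\{\eta_*\ne0\}$ we have $(q_c/2)^p\le R_e^p\le1$, except with probability $2e^{-cM}$.
Fix $\epsilon$ small, and then take $\delta_0$ small.
Equation (\ref{rho}) gives $ct\le\Pp(\eta_*\ne0)\le Ct$.
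By Theorem~\ref{th:main} and Markov's inequality, this probability differs from $\Pp(|R|>q_c/2)$ by at most $Ce^{-cM}$.
This proves Eq.~(\ref{peaks}).
It also gives $\E\langle Q^2\rangle\ge ct$.

Finally, Lemma~\ref{lem:gauss}(i) bounds the variance of $H_E(S)$ by $MN$.
Write $Q_{ab}$ for the link overlap of replicas $a$ and $b$, and integrate by parts in $\E\langle Q_{12}H_E(S^1)\rangle$ and $\E\langle Q_{23}H_E(S^1)\rangle$.
Up to $O(N^{-1/2})$, this gives the Ghirlanda-Guerra identities~\cite{GG}
\begin{equation}
2\E\langle Q_{12}Q_{13}\rangle=\E\langle Q^2\rangle+\rho^2,\qquad
3\E\langle Q\rangle^2=2\E\langle Q_{12}Q_{13}\rangle+\rho^2 .
\end{equation}
The left-hand side of Eq.~(\ref{thermal}) is therefore $\frac23(\E\langle Q^2\rangle-\rho^2)+O(N^{-1/2})$.
As $\rho^2\le Ct^2$, the claim follows after decreasing $\delta_0$.
\end{proof}

\subsection{Gibbs states}
The same interactions define the model on $\mathbb Z^d$.

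\begin{theorem}[uncountably many pure states]\label{th:states}
Let $d$, $p$, $M$, and $\beta$ be as in Theorem~\ref{th:rsb}(ii).
For almost every realization of the couplings, the model on $\mathbb Z^d$ has uncountably many extremal Gibbs states.
\end{theorem}
\begin{proof}
Let $\mathcal I_k$ be the event that the origin $u$ is joined to distance $k$ by a nearest-neighbor path of sites with $|R_v|>q_c/2$.
Let $\mathcal I$ be the event that an infinite such path exists anywhere.

First take $\Lambda=T$.
Along a subsequence $L\to\infty$, the law of $(J,S,S')$ converges locally to a translation-invariant law.
Let $\chi^{(2)}_J$ be the conditional law of the two replicas in the limit, and let $\chi_J$ be its marginal, which is the same for both.
The Gibbs equations pass to the limit, so $\chi^{(2)}_J$ is a Gibbs state of two uncoupled copies of the model.
Choose a site $v$ at distance $k$ from $u$.
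By the proof of Theorem~\ref{th:main}, $\mathcal I_k$ occurs if $\eta_*\ne0$ and $\gamma_u=\gamma_v=\emptyset$.
This has probability at least $c(\beta-\beta_c)-2e^{-cM}>0$, uniformly in $k$.
Hence $\chi_J^{(2)}(\mathcal I)>0$ with positive probability, and then almost surely by ergodicity of the couplings.

Next let $\Lambda$ be a box, and consider the set $V=G_{2K+1}(\gamma_u)\cup\{\eta\ne0\}$ from Step 1 of Lemma~\ref{lem:peierls}.
A site of $V$ with a neighbor outside $V$ has $\eta=0$ and is at distance exactly $2K+1$ from $\gamma_u$.
It touches no bad bond, so Eq.~(\ref{eta}) gives $|R_v|<\epsilon$ there.
If $u\notin V$, then likewise $|R_u|<\epsilon$.
Thus a path that realizes $\mathcal I_k$ stays in $V$.
Since $\eta$ vanishes outside $\Lambda$, the set $V$ lies within distance $C_K|\gamma_u|$ of $u$.
Lemma~\ref{lem:peierls} gives
\begin{equation}
\Pp(\mathcal I_k)\le e^{-cMk^{1/8}},\label{chaos}
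\end{equation}
uniformly in $\Lambda$ and in large $L$.

In Eq.~(\ref{chaos}), the two replicas are conditionally independent given $J_{E[\Lambda]}$, each with law $\E[\mu|J_{E[\Lambda]}]$.
The probabilities of cylinder events under this law are Lipschitz in $J_{E[\Lambda]}$, uniformly in $L$.
They therefore converge pointwise along the chosen subsequence.
Letting $\Lambda\uparrow\mathbb Z^d$ and using martingale convergence, we obtain Eq.~(\ref{chaos}) for $\E[\chi_J\otimes\chi_J]$.
By translation invariance, $(\chi_J\otimes\chi_J)(\mathcal I)=0$ almost surely.

Fix $J$ with both properties, and suppose that the extremal Gibbs states form a finite or countable family $\{\nu_a\}$.
Every Gibbs state is a mixture of extremal ones, and the extremal states of two uncoupled copies are the products of extremal states (Chap.~7 of Ref.~\cite{Georgii}).
Hence $\chi^{(2)}_J=\sum_{a,a'}w_{aa'}\,\nu_a\otimes\nu_{a'}$.
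Every product with $w_{aa'}>0$ also has positive weight in $\chi_J\otimes\chi_J$.
Thus $\chi^{(2)}_J$ is absolutely continuous with respect to $\chi_J\otimes\chi_J$, which contradicts their values on $\mathcal I$.
\end{proof}

\section{Discussions}
We proved that the $M$-$p$ model has a glass phase for every $p\ge3$ and $d\ge3$ when $M$ is sufficiently large.
The result has the features of a random first-order transition.
As $M\to\infty$, the onset of the high-overlap peak approaches $\beta_c$, its position at the onset approaches $q_c>0$, and its weight is of order $\beta-\beta_c$.
Equation (\ref{thermal}) shows that the overlap fluctuates within a sample, and not only between samples.
Equation (\ref{chaos}) shows that the states selected by the periodic system are sensitive to couplings arbitrarily far away.

The GB inequality entered twice.
In Eq.~(\ref{key}), it bounds the high-overlap side of a domain wall without any knowledge of the Gibbs measure in the bulk.
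In Eq.~(\ref{rho}), it forces the high-overlap phase to have positive weight.

The result has several limitations.
We have no useful estimate of the required $M$, so the theorems do not exclude the absence of a transition at small $M$.
They do show that the mechanisms proposed in Refs.~\cite{MD,YM} cannot remove the glass phase of this model for all $M$.
At fixed $M$, we confine the overlap to narrow windows with high probability, but we do not prove that the peaks are delta functions.
The temperature interval is limited because quiet planting requires a small mean overlap, and we do not treat the Gardner phase.
Finally, the surface tension comes from the barrier between two maxima of $\phi$.
There is no such barrier for $p=2$, and the argument does not apply to the Edwards-Anderson model.

It would be interesting to extend the GB bound to trial functions with broken replica symmetry in an arbitrary environment, which may give access to lower temperatures.

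\end{document}
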